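# The Spectral Gap Needed for Simultaneous Mapping and Clustering on Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how poorly connected the clusters of an observation graph can be before the spectral algorithm PermSMAC breaks down. We fix the number of points per object and the number of clusters, which is known and whose sizes are equal. Every object is matched to $D$ others, $d$ of them in its own cluster, and intra-cluster maps are correct with probability $p$. Suppose that the noise level $\tau=\sqrt{D\log n}/(pd)$ is below a small constant and that inter-cluster maps carry little signal. The existing stability analysis needs a spectral gap of order $\tau$ inside the clusters. We prove that order $\tau/\sqrt d$ suffices, although the noise matrix can then be polynomially larger than the gap. We also show that this order is optimal. For two clusters, $p\le 1/2$ and $D\le n^{c}$, we construct graphs with gap of order at least $\tau/\sqrt d$ on which the algorithm fails with high probability.

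## 1. Introduction

Bajaj, Gao, He, Huang and Liang (2018) showed that one eigendecomposition can both cluster a heterogeneous object collection and denoise the maps inside each cluster. Their recovery theorem concerns Erdős–Rényi observation graphs, which are excellent expanders. Observation graphs obtained by matching each object to similar objects often expand poorly. This makes it important to know how the guarantee depends on the spectral gap.

For general graphs, Bajaj et al. give $L^\infty$ stability bounds for the leading eigenvectors. Like bounds of Davis–Kahan type, these require the gap to exceed the norm of the noise. In this paper we find how far the requirement can be relaxed when intra-cluster and inter-cluster degrees are constant and the inter-cluster signal is weak. Their condition on the gap can be weakened by a factor $\sqrt d$, where $d$ is the intra-cluster degree. An explicit family of graphs shows that only a further constant factor can be gained.

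### 1.1. Motivating Example

Arrange each of two clusters on a circle. Match every object to its $d$ nearest neighbours and to $d$ objects of the other cluster. The gap inside a cluster has order $(d/n)^2$. Take $p$ to be a large constant times $\sqrt{\log n/d}$, which is the accuracy required on an expander.

An argument that compares the noise norm with the gap applies only when $d\ge n^{1-o(1)}$. Theorem 3.1 gives exact recovery as soon as $d\ge n^{4/5}$.

### 1.2. Approach Overview

Permutation matrices are orthogonal, so on a regular graph the noise has the same scalar variance at every object. Its main effect on the top of the spectrum is a common shift. This shift may be far larger than the gap, but it does not move the eigenvectors. We absorb it into the spectral parameter of the resolvent and bound what remains.

For the lower bound we attach many cliques to two expanders, and identify two ways in which the algorithm fails.

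- When $D/d$ is bounded, a few cliques receive unusually accurate maps and capture the leading eigenvectors.
- When $D/d$ is large, the eigenvectors stay on the expanders. However, the inter-cluster noise on some cliques imitates a signal, and their embeddings acquire a large component from the wrong cluster.

### 1.3. Related Works

Spectral permutation synchronization goes back to Pachauri et al. (2013), and Shen et al. (2016) analysed a normalized version. Ling (2022) proved near-optimal blockwise bounds on complete graphs with the leave-one-out method (Abbe et al., 2020). Huroyan & Lerman (2026) study projected power iterations on Erdős–Rényi graphs.

The closest results for deterministic graphs are Lemma 3.3 in the supplement of Bajaj et al. (2018) and the semidefinite programming guarantee of Abbe et al. (2014), which concerns binary labels and one cluster. Both require a gap of order at least $\tau$.

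Several perturbation bounds allow random noise larger than the gap. They rely on low rank (O'Rourke et al., 2018; Bhardwaj & Vu, 2023) or on information about the other eigenvalues (Zhong, 2017). Here the signal may have full rank, with polynomially many eigenvalues near the top. To our knowledge, these bounds do not yield Theorem 3.1.

Our proofs borrow standard ideas. The shift $\zeta\mapsto\zeta+\sigma^2/\zeta$ is the classical formula for outlier eigenvalues (Benaych-Georges & Nadakuditi, 2011). Cavity expansions and continuity arguments come from the theory of local laws (Erdős & Yau, 2017). Localization on rare regions is the mechanism behind Lifshitz tails, and Kawamoto & Kabashima (2015) studied localization as an obstacle to spectral partitioning.

### 1.4. Mathematical Notation

For a block matrix $M$, we write $M_i$ for its $i$-th block row and put $\|M\|_{2,\infty}=\max_i\|M_i\|_F$. The spectral norm is $\|\cdot\|$, and $\|A\|_\infty$ is the largest absolute row sum of a scalar matrix $A$. A scalar matrix acts on block matrices as $A\otimes I$, so that
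$$\|AM\|_{2,\infty}\le\|A\|_\infty\|M\|_{2,\infty}.$$
Constants $c,C$ and those in $O(\cdot)$ depend only on the number of points $m\ge2$ and the number of clusters $k$. Throughout, $n$ is large and $r=m-1$.

## 2. Algorithm

We study Step I of PermSMAC with $k$ supplied. Each edge $\{i,j\}$ carries an $m\times m$ permutation matrix $X^{in}_{ij}=(X^{in}_{ji})^T$.

1. Form the matrix $X$ with blocks $X^{in}_{ij}-\frac1m\mathbf 1\mathbf 1^T$ on edges and zero blocks elsewhere.
2. Let $U$ hold its $kr$ leading eigenvectors.
3. For all $i,j$, output a permutation $X^*_{ij}$ minimizing $\|U_i-X^*_{ij}U_j\|_F^2$. Equivalently, maximize $\langle X^*_{ij},U_iU_j^T\rangle$.
4. Apply single linkage to these residuals, stopping at $k$ clusters.

The output depends only on the column space of $U$. On regular graphs, degree normalization does not change it.

Let the columns of $H_m$ be an orthonormal basis of $\mathbf 1^\perp$. We work with the matrix $Y$ whose blocks on edges are the orthogonal matrices $Y_{ij}=H_m^TX^{in}_{ij}H_m$. It has the same nonzero eigenvalues as $X$, and $I\otimes H_m$ carries its eigenvectors to those of $X$.

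## 3. Analysis

### 3.1. Model for Analysis

**Map model.** We use the model of Bajaj et al., in which the true maps are identities. Independently across edges, $X^{in}_{ij}=I$ with probability $\eta_{ij}$. Otherwise $X^{in}_{ij}$ is a random permutation with mean $\frac1m\mathbf 1\mathbf 1^T$. Here $\eta_{ij}=p$ inside clusters and $\eta_{ij}=q\le p$ between clusters. Consequently,
$$\mathbb EY_{ij}=\eta_{ij}I,\qquad \mathbb E(Y_{ij}-\eta_{ij}I)(Y_{ij}-\eta_{ij}I)^T=(1-\eta_{ij}^2)I.\tag{1}$$

**Graph model.** There are $k$ clusters of size $n/k$. The graph is *$(d,D)$-regular* if every object has $d$ neighbours in its own cluster and $d'=D-d$ elsewhere. Let $P$ be the intra-cluster adjacency matrix divided by $d$. The *gap* is $1-\lambda_{k+1}(P)$, the smallest spectral gap of a cluster. The *noise level* is
$$\tau=\frac{\sqrt{D\log n}}{pd}.$$
For $D=nt$ and $d=nt/k$, the condition $\tau\le c$ is the recovery condition of Bajaj et al. at $q=0$.

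### 3.2. Recovery and Failure

**Theorem 3.1 (Recovery).** *For fixed $m$ and $k$ there is $c>0$ with the following property. Consider any $(d,D)$-regular graph with gap at least $\gamma\in(0,1]$. If*
$$\tau\le c,\qquad \gamma\ge\frac{\tau}{c\sqrt d},\qquad qd'\le\frac{c\,pd\,\gamma}{\log n},$$
*then PermSMAC recovers all clusters and all intra-cluster maps with probability at least $1-n^{-10}$.*

**Theorem 3.2 (Failure).** *For fixed $m$ there is $c>0$ with the following property. Let $k=2$ and $q=0$, and let corrupted maps be uniform permutations. Suppose that $n$ and $d$ are even, $d\le D\le n^c$, $p\le1/2$ and $\tau\le c$. Then there is a $(d,D)$-regular graph with gap at least $c\tau/\sqrt d$ on which PermSMAC outputs a wrong intra-cluster map with probability $1-o(1)$.*

**Remark 1.** For $p\le1/2$, the normalized noise $(Y-\mathbb EY)/(pd)$ has norm at least $\sqrt D/(2pd)$. At the critical gap it therefore exceeds the gap by a factor of order at least $\sqrt{d/\log n}$.

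**Remark 2.** When $D/d$ is large, the failure is caused by the inter-cluster maps. Deleting them lowers the noise level to $\tau\sqrt{d/D}$. Theorem 3.1 with $k=1$ then shows that the same algorithm succeeds on each cluster of the same graph. Thus mapping and clustering at once raises the worst-case gap requirement by a factor of order $\sqrt{D/d}$, compared with mapping inside known clusters.

## 4. Conclusions

In the range covered by both theorems, the worst-case gap needed by PermSMAC has order $\sqrt{D\log n}/(p\,d^{3/2})$, with no logarithmic loss. The lower bound concerns this algorithm and is not information-theoretic. We have not treated irregular degrees, strong inter-cluster signal, growing $m$ or $k$, or the estimation of $k$.

---

# Supplemental Material

## A. Organization and Tools

Section B proves the stability bounds. Section C deduces Theorem 3.1, and Section D proves Theorem 3.2. Besides Hoeffding's inequality, we use four standard results.

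**Convex distance inequality** (Talagrand, 1995). Let $x$ have independent coordinates and let $\mathbb P(\mathcal A)\ge1/2$. With probability at least $1-2e^{-u^2/4}$, for every weight vector $\omega\ge0$ there is $y\in\mathcal A$ with $\sum_{e:x_e\ne y_e}\omega_e\le u\|\omega\|_2$.

**Efron–Stein inequality.** If $x^{(e)}$ is $x$ with coordinate $e$ resampled, then $\mathbb E\|f-\mathbb Ef\|_F^2\le\frac12\sum_e\mathbb E\|f(x)-f(x^{(e)})\|_F^2$.

**Matrix Hoeffding inequality** (Tropp, 2012). On a graph with at most $n$ vertices and degrees at most $D$, it gives $\|Y-\mathbb EY\|\le C\sqrt{D\log n}$ with probability at least $1-n^{-10}$.

**Residual bounds** (Stewart & Sun, 1990). Let $Y$ and $\Lambda$ be symmetric, let $V$ have orthonormal columns, and let $\|YV-V\Lambda\|\le\epsilon$. Then the eigenvalues of $\Lambda$ can be matched to eigenvalues of $Y$ within $\epsilon$. If the other eigenvalues of $Y$ are at most $\lambda_{\min}(\Lambda)-1$, then the sines of the angles between $V$ and the matched eigenspace are at most $\epsilon$.

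## B. Stability When the Noise Exceeds the Gap

### B.1. Key Lemmas

Let $W$ be a real symmetric matrix with $r\times r$ blocks, supported on the edges of an $n$-vertex graph with degrees at most $D\le n$. Suppose that its blocks are independent across edges, finitely valued and centered, with $\|W_{ij}\|\le\varepsilon$ for some $\varepsilon\ge1/n$. Put $\rho=\varepsilon\sqrt D$. Assume that, for some $\sigma\in[0,\rho]$ and $1\le d\le D$,
$$\Big\|\sum_j\mathbb EW_{ij}W_{ji}-\sigma^2I\Big\|\le\rho^2/\sqrt d\quad\text{for all }i.\tag{2}$$
Let $A$ be a real symmetric $n\times n$ matrix with $\|A\|\le3$ and rows of Euclidean norm at most $3/\sqrt d$. Define
$$z(\zeta)=\zeta+\sigma^2/\zeta,\qquad G=(\zeta-A)^{-1},\qquad R=(z(\zeta)-A-W)^{-1}.$$

**Lemma B.1 (Resolvent stability).** *Let $\mathcal Z\subset\{1/2\le|\zeta|\le2\}$ and $K\ge1$. Suppose that on $\mathcal Z$,*
$$\|G\otimes I\|_{2,\infty}\le K,\qquad \rho K\sqrt{\log n}\le\delta,\qquad \rho^2K\|G\|_\infty/\sqrt d\le\delta,$$
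*where $\delta\le c$. Fix a matrix $B$ with $nr$ rows. With probability at least $1-n^{-10}$, the following hold for all $\zeta\in\mathcal Z$.*

*(a) $R$ exists and $\|(R-G)B\|_{2,\infty}\le C\delta\|GB\|_{2,\infty}$.*

*(b) If $\zeta$ is real, then $A\otimes I+W$ has as many eigenvalues above $z(\zeta)$ as $A\otimes I$ has above $\zeta$.*

For the model of Section 3.1, let $S$ be the matrix of normalized cluster indicators, tensored with $I_r$. Put
$$\Sigma=(1-p^2)d+(1-q^2)d',\qquad\theta=pd+\frac{\Sigma}{pd},\qquad\rho=\frac{2\sqrt D}{pd}.$$

**Lemma B.2 (Eigenvector stability).** *Suppose the gap is at least $\gamma\in(0,1]$, and let $0<w\le\gamma/(6+2\log(n/d))$. Set*
$$K_w=1+\frac1{\gamma\sqrt d}+\frac1{w\sqrt n},\qquad \delta=\tau K_w+\frac{\rho^2K_w}{w\sqrt d}+\frac{qd'}{pdw}.$$
*If $\delta\le c$, then with probability at least $1-n^{-10}$ the $kr$ leading eigenvalues of $Y$ lie within $pdw$ of $\theta$ and exceed all the others. Moreover, their eigenspace has an orthonormal basis $V$ with $\|V-S\|_{2,\infty}\le C\delta/\sqrt n$.*

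### B.2. Proof of Lemma B.1

In Steps 1–4 we fix $\zeta$ with $|\operatorname{Im}\zeta|\ge n^{-10}$ and assume
$$\mathbb P(\|R\|_{2,\infty}\le3K)\ge0.9.\tag{3}$$
Step 5 removes both assumptions.

Let $F=RB$. Let $M$ be the larger of $\|GB\|_{2,\infty}$ and the $0.9$-quantile of $\|F\|_{2,\infty}$. Since $\operatorname{Im}z=(1-\sigma^2/|\zeta|^2)\operatorname{Im}\zeta$, we always have $\|R\|\le2n^{10}$ and $\|F\|_F\le Cn^{11}M$. Call an event *negligible* if its probability is $O(n^{-200})$. By these deterministic bounds, the contribution of such events to each expectation below is absorbed in the stated error.

**Step 1: tail bounds.** For two noise configurations $x$ and $y$, the identity $F(x)-F(y)=R(x)(W(x)-W(y))F(y)$ gives
$$\|F_i(x)-F_i(y)\|_F\le2\varepsilon\|F(y)\|_{2,\infty}\sum_{e=\{j,l\}:\,x_e\ne y_e}\big(\|R_{ij}(x)\|+\|R_{il}(x)\|\big).\tag{4}$$
The weights in this sum depend only on $x$ and $i$. Their squares, summed over all edges, total at most $2D\|R(x)\|_{2,\infty}^2$.

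Fix $\mathcal A$ with $\mathbb P(\mathcal A)\ge1/2$. By the convex distance inequality, with probability at least $1-n^{-201}$ each $i$ admits $y\in\mathcal A$ such that
$$\|F_i(x)-F_i(y)\|_F\le C\rho\sqrt{\log n}\,\|R(x)\|_{2,\infty}\|F(y)\|_{2,\infty}.\tag{5}$$
First take $B=I$ and let $\mathcal A$ be the event in (3). This gives $\|R(x)\|_{2,\infty}\le3K+C\delta\|R(x)\|_{2,\infty}$. Then take general $B$ and $\mathcal A=\{\|F\|_{2,\infty}\le M\}$. We conclude that, outside a negligible event,
$$\|R\|_{2,\infty}\le4K,\qquad\|F\|_{2,\infty}\le2M.\tag{6}$$

**Step 2: variances.** Efron–Stein, (4) and (6) give
$$\mathbb E\|F_i-\mathbb EF_i\|_F^2\le C\rho^2K^2M^2.\tag{7}$$
The diagonal blocks of $R$ need a finer bound. Resample the edge $\{j,l\}$, changing $W$ by $\Xi$ and $R$ to $R'$. Then $R'-R=R\Xi R+R\Xi R'\Xi R$. Since $R^T=R$, outside a negligible event,
$$\|R'_{ii}-R_{ii}\|_F\le C\varepsilon\|R_{ij}\|\|R_{il}\|+C\varepsilon^2K\big(\|R_{ij}\|^2+\|R_{il}\|^2\big).$$
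We sum the squares over edges and use $\varepsilon K^2=\rho K^2/\sqrt D\le K/\sqrt d$. This yields
$$\mathbb E\|R_{ii}-\mathbb ER_{ii}\|_F^2\le C\varepsilon^2K^4(1+\rho^2K^2)\le CK^2/d.\tag{8}$$

**Step 3: means.** Put $Z=\mathbb E[(W-\sigma^2/\zeta)F]$ and $\kappa=\max_i\mathbb E\|R_{ii}-I/\zeta\|_F$. By the definition of $R$,
$$(\zeta-A)\,\mathbb EF=B+Z.\tag{9}$$
Fix an edge $\{i,j\}$, and let $R^\circ,F^\circ$ be computed with its noise set to zero. On the event (6), the resolvent identity gives $\|R^\circ\|_{2,\infty}\le4K+8\varepsilon K\|R^\circ\|_{2,\infty}$. Hence $\|R^\circ\|_{2,\infty}\le5K$, and
$$\|R-R^\circ\|_{2,\infty}\le C\varepsilon K^2,\qquad\|F-F^\circ\|_{2,\infty}\le C\varepsilon KM.$$
We have $F_j=F^\circ_j+R^\circ_{jj}W_{ji}F_i+R^\circ_{ji}W_{ij}F_j$, and $F^\circ$ is independent of $W_{ij}$. Therefore
$$\mathbb E[W_{ij}F_j]=\mathbb E[W_{ij}R^\circ_{jj}W_{ji}F_i]+\mathbb E[W_{ij}R^\circ_{ji}W_{ij}F_j].$$
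In the first term, replace $R^\circ_{jj}$ by $I/\zeta$ and $F_i$ by $F_i^\circ$. Factor the expectation, and then replace $F^\circ_i$ by $F_i$. Bounding the second term directly, we obtain
$$\big\|\mathbb E[W_{ij}F_j]-\zeta^{-1}\mathbb E[W_{ij}W_{ji}]\,\mathbb EF_i\big\|_F\le C\varepsilon^2M\big(\kappa+\varepsilon K^2+\mathbb E\|R_{ij}\|\big).$$
Now sum over the neighbours $j$ of $i$. On the event (6), the sum of $\|R_{ij}\|$ is at most $4K\sqrt D$. Together with (2), this gives
$$\|Z\|_{2,\infty}\le C\rho^2M(\kappa+K/\sqrt d).\tag{10}$$

To bound $\kappa$, take $B=I$, for which $M\le3K$. The $(i,i)$ block of (9) reads
$$\zeta\,\mathbb ER_{ii}=I+\sum_ja_{ij}\mathbb ER_{ji}+Z_{ii}.$$
The sum has norm $O(K/\sqrt d)$ by Cauchy–Schwarz. By (8) and (10),
$$\kappa\le CK/\sqrt d+C\rho^2K(\kappa+K/\sqrt d).$$
Since $\rho^2K\le\delta^2$, we get $\kappa\le CK/\sqrt d$. For general $B$, (9) and (10) now give
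$$\|\mathbb EF-GB\|_{2,\infty}\le\|G\|_\infty\|Z\|_{2,\infty}\le C\delta M.\tag{11}$$

**Step 4: closing the estimate.** By (7) and Chebyshev's inequality, the event
$$\mathcal A_i=\{\|F\|_{2,\infty}\le M,\ \|F_i-\mathbb EF_i\|_F\le C\rho KM\}$$
has probability at least $1/2$. Apply (5) to each $\mathcal A_i$, and use (6) and (11). Outside a negligible event, $\|F-GB\|_{2,\infty}\le C\delta M$.

The definition of $M$ then forces $M\le\|GB\|_{2,\infty}+C\delta M$. So $M\le2\|GB\|_{2,\infty}$, which proves (a) at $\zeta$. With $B=I$, it also shows that $\|R\|_{2,\infty}\le2K$ outside a negligible event.

**Step 5: continuity.** Replace $(W,\sigma)$ by $(tW,t\sigma)$ for $t\in[0,1]$, and call the resolvent $R_t$. The hypotheses are preserved, and (3) holds at $t=0$. Increasing $t$ by $n^{-30}$ changes $R_t$ by at most $n^{-8}$. Thus the bound $2K$ at one grid point implies (3) at the next, and Step 4 applies along the whole grid.

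Finally, $K\le\delta/\rho\le n$. Any inverse with block row norms $O(K)$ has spectral norm $O(n^{3/2})$. It therefore survives a perturbation of size $O(n^{-10})$ and changes by $O(n^{-7})$.

Approximate $\mathcal Z$ within $O(n^{-10})$ by $O(n^{20})$ points with $|\operatorname{Im}\zeta|\ge n^{-10}$. The hypotheses hold at these points up to constant factors. A union bound shows that $R_t$ exists for all $t\in[0,1]$ and $\zeta\in\mathcal Z$. It also gives (a), because $\|B\|_F\le C\sqrt n\|GB\|_{2,\infty}$ and $\delta\ge1/n$.

For real $\zeta$, the symmetric matrices $\zeta+t^2\sigma^2/\zeta-A-tW$ are invertible for all $t$. They thus have the same inertia, which is (b). ∎

### B.3. Proof of Lemma B.2

Write $Y/(pd)=A\otimes I+W$ with $W$ centered. Here $A=P+E$, where $\|E\|_\infty=qd'/(pd)\le\delta w$. By (1), the setting of Lemma B.1 holds with $\varepsilon=2/(pd)$ and $\sigma^2=\Sigma/(pd)^2$. The bound on the rows of $A$ follows from $q^2d'\le p^2d$.

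Let $L=I-P$, and let $\Pi$ be the projection onto the cluster indicators. Then
$$L^\dagger=I-\Pi+\int_0^\infty(Pe^{-tL}-\Pi)\,dt.$$
Each row of the integrand has Euclidean norm at most $e^{-\gamma t}/\sqrt d$. As a difference of probability vectors, it has $\ell^1$ norm at most $\min(2,\sqrt{n/d}\,e^{-\gamma t})$. Hence
$$\|L^\dagger\|_{2,\infty}\le1+\frac1{\gamma\sqrt d},\qquad\|L^\dagger\|_\infty\le\frac{3+\log(n/d)}\gamma\le\frac1{2w}.$$
On the circle $|\zeta-1|=w$,
$$G_0:=(\zeta-P)^{-1}=\frac{\Pi}{\zeta-1}+\big(I+(\zeta-1)L^\dagger\big)^{-1}L^\dagger.$$
So $\|G_0\|_\infty\le2/w$ and $\|G_0\|_{2,\infty}\le CK_w$. Since $G=(I-G_0E)^{-1}G_0$ and $\|G_0E\|_\infty\le2\delta$, the matrix $G$ obeys the same bounds up to a factor of $2$. Lemma B.1(a) with $B=S$ then gives, on the whole circle,
$$\|RS-S/(\zeta-1)\|_{2,\infty}\le C\delta/(w\sqrt n).$$

The matrix $A$ has $k$ eigenvalues in $(1-w,1+w)$, and all others lie below this interval. By Lemma B.1(b), the image of the circle under $z$ encloses exactly the $kr$ leading eigenvalues of $Y/(pd)$. This proves the eigenvalue claim, since $z(1)=\theta/(pd)$ and $0<z'\le1$ on $[1-w,1+w]$.

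The projection onto their eigenspace is
$$Q=\frac1{2\pi i}\oint R\,(1-\sigma^2/\zeta^2)\,d\zeta.$$
Thus $\|QS-(1-\sigma^2)S\|_{2,\infty}\le C\delta/\sqrt n$. As $\sigma^2\le\delta$, we get $S^TQS=I+O(\delta)$. The basis $V=QS(S^TQS)^{-1/2}$ has the required property. ∎

## C. Proof of Theorem 3.1

Apply Lemma B.2 with the largest permitted $w$. Since $3+\log x\le3\sqrt x$ for $x\ge1$, we have
$$K_w\le C\Big(1+\frac1{\gamma\sqrt d}\Big),\qquad \frac{\rho^2K_w}{w\sqrt d}\le C\tau^2K_w^2.$$
The hypotheses therefore give $\delta=O(c)$.

For $i,j$ in the same cluster,
$$U_iU_j^T=\frac kn\Big(I-\frac1m\mathbf 1\mathbf 1^T\Big)+O(\delta/n).$$
Every other permutation scores at least $2k/n-O(\delta/n)$ less than the identity. So the identity is returned, with residual $O(\delta^2/n)$.

For $i,j$ in different clusters, $U_iU_j^T=O(\delta/n)$, and every permutation has residual $2kr/n+O(\delta/n)$. For small $c$, single linkage therefore finds the clusters. ∎

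## D. Proof of Theorem 3.2

Put $b=D/d$. We choose a small constant $\delta$, then a large constant $b_0\ge1/\delta$, and finally a small constant $c\le\min(\delta,1/100)$. Constants in $O(\cdot)$ do not depend on these choices. Set
$$c_1=\frac1{50\sqrt{m!}}\quad\text{if }b>b_0,\qquad c_1=\frac1{250\,b_0\sqrt{m!}}\quad\text{if }b\le b_0.$$
Let $h$ be an even integer nearest to $c_1\sqrt{b\log n}/p$, and put $\Delta=ph\sim c_1\sqrt{b\log n}$. From $\tau\le\delta$ we get
$$p^2d\ge\frac{b\log n}{\delta^2},\qquad\frac hd\sim\frac{c_1\tau}{\sqrt d},\qquad\frac h{pd}=\frac{\Delta}{p^2d}\le\delta.\tag{12}$$

### D.1. The Graph

Let $s=d-h$, $\ell=\lceil2b\rceil$, $N=\lfloor n^{1/10}\rfloor$ and $n_1=n/2-N\ell(s+1)$.

**Base.** The base has two sides, one per cluster. Each side is a $d$-regular circulant graph on $\mathbb Z_{n_1}$ whose nontrivial eigenvalues are $O(\sqrt{d\log n})$ in absolute value. Random generators achieve this by Hoeffding's inequality (cf. Alon & Roichman, 1994). Join the two sides by any $d'$-regular bipartite graph.

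**Gadgets.** There are $N$ gadgets. Each has $\ell$ cliques of size $s+1$ in each cluster, and a $d'$-regular bipartite graph between its two sides. A gadget has between $D$ and $6D$ vertices.

**Attachment.** Fix a matching with $\ell(s+1)h/2$ edges inside each side of the base. For each gadget $g$, translate these matchings by an independent uniform element of $\mathbb Z_{n_1}$, and call the resulting set of endpoints $\partial_g$. These sets are disjoint with probability $1-o(1)$, and we work on that event.

Delete the translated matchings. Join each vertex of $g$ to $h$ vertices of $\partial_g$ in its own cluster, using each vertex of $\partial_g$ once. We call these *boundary edges* and write $\partial=\bigcup_g\partial_g$, so that $|\partial|=O(n^{0.12})$.

The resulting graph is $(d,D)$-regular. We prove failure with probability $1-o(1)$ over both the translations and the maps. Averaging then gives one deterministic graph.

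**The gap.** For a function $f$ on one cluster, let $\mathcal E=\sum(f_i-f_j)^2$, summed over the edges of that cluster. Let $\mu$ be the mean of $f$ on the base side. After the deletions, this side has unnormalized Laplacian gap at least $d/2$. Hence $\sum_{\rm base}(f_j-\mu)^2\le2\mathcal E/d$.

For a gadget vertex $i$, averaging over its boundary neighbours $j$ gives
$$(f_i-\mu)^2\le\frac2h\sum_j\big[(f_i-f_j)^2+(f_j-\mu)^2\big].$$
Summing over the cluster, $\sum_i(f_i-\mu)^2\le5\mathcal E/h$. By (12), the gap is at least $h/(5d)\ge c\tau/\sqrt d$.

### D.2. Preliminary Estimates

Sample auxiliary maps on the deleted edges, and let $Y_0$ be the data matrix of the intact base. With $O$ denoting the base vertices and $I$ the gadget vertices,
$$Y=\begin{pmatrix}Y_0-Y_{\rm del}&J\\J^T&\bigoplus_gY_g\end{pmatrix},\qquad\|Y_{\rm del}\|=1,\qquad\|Ju_I\|=\sqrt h\,\|u_I\|.$$
The matrix $Y_{\rm del}$ is supported on $\partial$ and is block diagonal over the sets $\partial_g$.

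Let $S$ be the indicator matrix of the base, with block rows $S^{(1)}$ and $S^{(2)}$ on the two sides. The following hold with probability $1-o(1)$.

- **(F1)** $Y_0$ has $2r$ eigenvalues within $\sqrt b=o(\Delta)$ of $\theta$. Their eigenspace has an orthonormal basis $V$ with $\|V-S\|_{2,\infty}=O(\delta/\sqrt n)$. In particular, $\|V_\partial\|=O(n^{-0.44})$.
- **(F2)** The other eigenvalues of $Y_0$ are $O(\delta pd)$ in absolute value.
- **(F3)** For every clique, the average of $Y_{ij}$ over its boundary edges is $pI+O(\delta)$. If the clique lies in cluster $a$, then the average of its block rows of $J^TV$ is $\Delta\,(S^{(a)}+O(\delta/\sqrt n))$.

For (F1), apply Lemma B.2 with $\gamma=1/2$ and $w=\sqrt b/(pd)\le\delta^2/\log n$. Then $K_w=O(1)$ and $\rho^2/(w\sqrt d)=2\rho$. Fact (F2) follows from the matrix Hoeffding inequality and Weyl's inequality. Fact (F3) follows from Hoeffding's inequality, since $J$ is independent of $V$ and $\log n/(p^2dh)\le\delta^2$.

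**The resolvent of a gadget.** Let $A_{\rm cl}$ be the adjacency matrix of the cliques of a gadget, and let $\bar\Pi$ average over each clique. For $p'\in\{p,\,p+8\Delta/s\}$ and $\Delta/4\le|x-p's|\le2\Delta$, put
$$G_0=(x-p'A_{\rm cl})^{-1}=\frac{\bar\Pi}{x-p's}+\frac{I-\bar\Pi}{x+p'}.$$
Then
$$\|G_0\|_\infty=O\Big(\frac1\Delta\Big),\qquad\|G_0\|_{2,\infty}=O\Big(\frac1{pd}+\frac1{\Delta\sqrt d}\Big).\tag{13}$$
After dividing the data by $pd$, we can apply Lemma B.1 *to the gadget alone*, with $\zeta=x/(pd)$ and $K=O(1+p\sqrt d/\Delta)$. The logarithm in that lemma is now $O(\log D)$. Its small parameter is therefore $O(\delta+\sqrt{b\log D}/\Delta)$, which is $O(\delta)$ once $c$ is small. This is the main use of $D\le n^c$.

**Rare gadgets.** Let $\mu_\eta=\eta\,\delta_I+(1-\eta)\,\mathrm{Unif}$. This is a probability law on permutations for $-1/m!\le\eta\le1$, and it satisfies (1).

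**Lemma D.1.** *Condition on the translations and on the base and boundary maps. Suppose that each gadget has an event, determined by its internal maps, with the following property. The event has probability at least $1/2$ after the internal parameters $\eta_e$ are changed to values $\eta_e'$ with*
$$\sum_e(\eta'_e-\eta_e)^2\le\frac{\log n}{100\,m!}.$$
*Then under the original law, at least $n^{1/20}$ of these events occur with probability $1-o(1)$.*

*Proof.* For $0\le\eta\le1/2$, every atom of $\mu_\eta$ is at least $1/(2\,m!)$. Hence $\chi^2(\mu_{\eta'}\|\mu_\eta)\le2\,m!\,(\eta'-\eta)^2$, and the likelihood ratio of a gadget has second moment at most $n^{1/50}$. By Cauchy–Schwarz, each event has original probability at least $n^{-1/50}/4$. The $N$ events are independent, so Chebyshev's inequality completes the proof. ∎

### D.3. The Case $b\le b_0$: Localization

Change $p$ to $p'=p+8\Delta/s$ on the clique edges of a gadget. The sum of squared changes is at most $128\ell\Delta^2$, which is within the budget of Lemma D.1.

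The new mean matrix has the eigenvalue $p's=pd+7\Delta$. The new variance sum $\Sigma'=(1-p'^2)s+d'$ differs from $\Sigma$ by $O(h+p\Delta)$. Apply Lemma B.1(b) at $x=pd+6\Delta$. With probability at least $1/2$ under the changed law,
$$\lambda_1(Y_g)>x+\Sigma'/x\ge\theta+\Delta.$$
By Lemma D.1 and interlacing, $Y$ has at least $n^{1/20}$ eigenvalues above $\theta+\Delta$, with probability $1-o(1)$.

Let $(\lambda,u)$ be any such eigenpair. Let $T$ be the restriction of $(\lambda-Y_0)^{-1}$ to $\partial$. By (F1) and (F2),
$$\|\lambda T-I\|\le O(\delta)+D\|V_\partial\|^2=O(\delta).$$
With $y=Ju_I$, the eigenvalue equation on the base gives $u_\partial=T(y-Y_{\rm del}u_\partial)$. Since $1/\lambda\le\delta$, it follows that
$$\|\lambda u_\partial-y\|=O(\delta)\|y\|.\tag{14}$$
In particular $u_I\ne0$. Otherwise $u_\partial=0$ and $(\lambda-Y_0)u_O=0$, which forces $u=0$.

Next, apply $I-\bar\Pi$ to the eigenvalue equation on the gadgets. The matrix Hoeffding inequality and (14) give
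$$\lambda\|u_I-\bar\Pi u_I\|\le\big(p+O(\delta pd)+O(h/\lambda)\big)\|u_I\|.$$
So $u_I$ is constant on cliques up to a relative error $O(\delta)$.

Define $y^0$ on $\partial$ by $y^0_j=u_i$, where $i$ is the gadget neighbour of $j$. Then $\|y^0\|^2=\|y\|^2=h\|u_I\|^2$. By (F3), $\langle y,y^0\rangle\le(p+O(\delta))h\|u_I\|^2$. With (14) and $p\le1/2$, this gives
$$\sum_{\text{boundary }(j,i)}u_j^T(Y_{ji}-I)u_i=\langle u_\partial,y-y^0\rangle\ge\frac{1-p-O(\delta)}\lambda\,h\|u_I\|^2>0.$$

Sum this inequality over the $2r$ leading eigenvectors. Some boundary edge must satisfy $\langle X^{in}_{ji}-I,U_jU_i^T\rangle>0$. On this intra-cluster edge the corrupted input scores strictly higher than the truth, so the output is wrong.

### D.4. The Case $b>b_0$: Contamination

**Step 1: the leading eigenvectors stay on the base.** Apply Lemma B.1(b) to an unchanged gadget at $x=ps+\Delta/4$. It gives $\lambda_1(Y_g)\le\theta-0.7\Delta$ with probability at least $1/2$.

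Let $v$ be a unit leading eigenvector of $Y_g$. Altering a set of edges lowers $\lambda_1(Y_g)$ by at most $4\sum\|v_i\|\|v_j\|$, summed over that set. These weights have Euclidean norm at most $4$. By the convex distance inequality, with probability $1-o(1)$ every gadget satisfies
$$\lambda_1(Y_g)\le\theta-0.7\Delta+C\sqrt{\log n}\le\theta-\Delta/2.\tag{15}$$
The last inequality holds when $b_0$ is large.

Suppose that $u_O\perp V$. Combine (F2), (12) and (15) with
$$2\sqrt h\,\|u_O\|\|u_I\|\le\frac{pd}2\|u_O\|^2+\frac{2h}{pd}\|u_I\|^2.$$
This gives $u^TYu\le(\theta-\Delta/4)\|u\|^2$. Hence $\lambda_{2r+1}(Y)\le\theta-\Delta/4$.

Extend $V$ by zero to the gadgets. Its residual with respect to $Y$ and $\Lambda=V^TY_0V$ is at most $(1+\sqrt h)\|V_\partial\|\le n^{-0.4}$. By the residual bounds, each of the $2r$ leading eigenpairs has the form
$$\lambda=\theta+o(\Delta),\qquad u=V\alpha+u',\qquad u'\perp V,\qquad\|u'\|\le n^{-0.4}.\tag{16}$$
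The matrix whose columns are the vectors $\alpha$ is within $o(1)$ of an orthogonal matrix.

**Step 2: some gadget responds to the wrong cluster.** In each gadget, mark two cliques $C_+$ and $C_-$ of cluster 1. Let $J_g$ be the part of $J$ belonging to $g$, and put $F(\lambda)=(\lambda-Y_g)^{-1}J_g^TV$. Call $g$ *contaminated* if, for all $|\lambda-\theta|\le\delta\Delta$,
$$\|F(\lambda)\|_{2,\infty}=O(n^{-1/2}),\qquad F_i(\lambda)=S^{(1)}\pm2S^{(2)}+O(\delta/\sqrt n)\quad\text{for }i\in C_\pm.\tag{17}$$

Put $\eta=2\Delta/d'\le1/\sqrt d$. Change the parameter from $0$ to $\pm\eta$ on the inter-cluster edges at $C_\pm$. The sum of squared changes is at most $2dd'\eta^2\le16\Delta^2/b$, which is within the budget of Lemma D.1. We show that (17) has probability at least $1/2$ under the changed law.

The variance sums are within $\eta^2d'$ of $\Sigma_g=(1-p^2)s+d'$, so (2) holds. Write $\lambda=x+\Sigma_g/x$ with $x$ near $pd$. Then $x=pd+O(\delta\Delta)$, so $x-ps=(1+O(\delta))\Delta$.

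Every block row of $J_g^TV$ has norm $O(h/\sqrt n)$. By (F3) and (12), the block rows of $G_0J_g^TV$ in cluster $a$ therefore equal $S^{(a)}+O(\delta/\sqrt n)$.

The new mean matrix is $pA_{\rm cl}+E$, where $E$ only joins opposite sides. The absolute row sums of $E$ are at most $2\Delta$ on side 1 and at most $2d\eta=O(\Delta/b)$ on side 2. Since $G_0$ preserves sides,
$$\|G_0E\|_\infty=O(1),\qquad\|(G_0E)^2\|_\infty=O(1/b)=O(\delta).$$
Consequently,
$$(x-pA_{\rm cl}-E)^{-1}=(I+G_0E+E')G_0\qquad\text{with }\|E'\|_\infty=O(\delta).$$
This resolvent obeys (13). Applied to $J_g^TV$, it gives block rows of norm $O(n^{-1/2})$. On $C_\pm$ these rows equal
$$S^{(1)}\pm\frac{\eta d'}{x-ps}S^{(2)}+O(\delta/\sqrt n)=S^{(1)}\pm2S^{(2)}+O(\delta/\sqrt n).$$
Lemma B.1(a) with $B=J_g^TV$ now yields (17) under the changed law. By Lemma D.1, a contaminated gadget exists under the original law with probability $1-o(1)$.

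**Step 3: different gadgets barely interact.** For $\lambda\ge pd/2$, let
$$T(\lambda)=\sum_{t\ge0}\lambda^{-t-1}Y_0^t(I-VV^T)$$
be the resolvent of $Y_0$ on $V^\perp$. By (F2), $\|T(\lambda)\|=O(1/(pd))$. Its blocks satisfy $\|T_{ij}(\lambda)\|_F\le2\Phi_{ij}/(pd)$, where
$$\Phi_{ij}=\sum_{t\ge0}\Big(\frac2{pd}\Big)^t\big\|\big(Y_0^t(I-VV^T)\big)_{ij}\big\|_F,\qquad\|\Phi\|_F=O(\sqrt n).$$

The matrix $\Phi$ is independent of the translations. So the sum of $\Phi_{ij}^2$ over pairs lying in different sets $\partial_g$ has expectation $O(|\partial|^2/n)=O(n^{-0.76})$. By Markov's inequality, with probability $1-o(1)$ the part of $T(\lambda)$ joining different sets $\partial_g$ has norm at most $n^{-0.3}/(pd)$. This holds for all $\lambda\ge pd/2$ at once.

**Step 4: a wrong map.** Let $g$ be contaminated and let $(\lambda,u)$ be as in (16). The eigenvalue equation on the base gives $u'_O=T(\lambda)\xi$, where $\xi=Ju_I-Y_{\rm del}u_O$. The vector $\xi$ is supported on $\partial$ and satisfies $\|\xi\|\le n^{-0.39}$. Moreover,
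$$\|\xi_{\partial_g}\|\le\sqrt h\,\|u_g\|+\|u'_{\partial_g}\|+O\big(\sqrt{hD/n}\big).$$
By Step 3, the other gadgets contribute at most $n^{-0.69}/(pd)$ to $u'_{\partial_g}$. Hence
$$\|u'_{\partial_g}\|\le\frac{C\sqrt h}{pd}\big(\|u_g\|+\sqrt{D/n}\big).$$

The eigenvalue equation on $g$ reads $u_g=F(\lambda)\alpha+(\lambda-Y_g)^{-1}J_g^Tu'_{\partial_g}$. Using (15) and $h/\Delta=1/p$, we obtain
$$\|u_g-F(\lambda)\alpha\|\le\frac C{p^2d}\big(\|u_g\|+\sqrt{D/n}\big).$$
By (17), $\|F(\lambda)\alpha\|=O(\sqrt{D/n})$. The left side is therefore $O(\sqrt{D/n}/(p^2d))$, which is $o(\sqrt{d/n})$ by (12).

Each marked clique has at least $d/2$ vertices. So there are $i\in C_+$ and $j\in C_-$ at which this error is $o(n^{-1/2})$ for all $2r$ eigenvectors. By (16) and (17),
$$\operatorname{tr}(U_iU_j^T)=\big\langle S^{(1)}+2S^{(2)},\,S^{(1)}-2S^{(2)}\big\rangle+O(\delta/n)=-\frac{3r}{n_1}+O(\delta/n)<0.$$

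Thus the identity has a negative score. The average score over all permutations is zero, because $\mathbf 1^TU_i=0$. The identity is therefore not a maximizer, although $i$ and $j$ lie in the same cluster. ∎
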